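# NON-EXISTENCE OF A SHARPLY ADAPTIVE ESTIMATOR FOR THE VALUE OF A DENSITY OVER ANY TWO LIPSCHITZ RADII

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value $f(0)$ of a density is estimated under squared error loss, given that $f(0)\le\alpha$, where $\alpha\ge1$, and that $|f(x)-f(0)|\le M|x|$. Let $0<M_1<M_2$ be arbitrary. Among estimators within a factor $1+\varepsilon$ of minimax at radius $M_1$, the smallest maximum risk at radius $M_2$ is of order $(n^{-1}\log(1/\varepsilon))^{2/3}$, uniformly for $1/n\le\varepsilon\le1/2$ and large $n$. Hence an asymptotically minimax sequence loses the optimal rate at every larger radius. The corresponding result is proved for Hölder classes of order at most one in any dimension. For Low's criterion, which is based on the linear minimax risk, the ratio $M_2/M_1$ known to preclude adaptation is lowered from $3.1$ to $2$.

*Key words and phrases.* Adaptive estimation, minimax risk, density estimation, Bayes estimator.

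## 1. Adapting to the radius of a class of densities.

Suppose that $X_1,\dots,X_n$ are independent with density $f$ on $[-\frac12,\frac12]$, and that $f(0)$ is to be estimated under squared error loss. Sacks and Ylvisaker (1981) studied the class

$$SY(\alpha,M)=\Big\{f\ge0:\ \int f=1,\ f(0)\le\alpha,\ |f(x)-f(0)|\le M|x|\Big\}.\tag{1.1}$$

We call $M$ the radius. Throughout, $\alpha\ge1$ is fixed, so that the class contains the uniform density. For an estimator $\delta=\delta(X_1,\dots,X_n)$ write

$$R(\delta,M)=\sup_{f\in SY(\alpha,M)}E_f\big(\delta-f(0)\big)^2,\qquad R_n(M)=\inf_\delta R(\delta,M).\tag{1.2}$$

If the infimum is restricted to linear estimators, it is asymptotic to $3^{-1/3}(\alpha M/n)^{2/3}$; see Sacks and Ylvisaker (1981) and Donoho and Liu (1991).

Low (1992) asked whether one sequence of estimators can attain this linear benchmark for all $M\in[M_1,M_2]$. Using the information inequality method of Brown and Farrell (1990), he proved for $\alpha=1$ that this is impossible when $M_2/M_1>3.1$. His theorem is stated for the subclass $W(1,M)$ of $SY(1,M)$ on which $(f(x)-f(0))/|x|$ has one-sided limits at $0$ with nonzero sum. He also observed that the benchmark can be attained when $M_2/M_1$ is near $1$, because it exceeds the minimax risk [Sacks and Strawderman (1982)]. This leaves open what happens when the benchmark is the minimax risk itself.

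DEFINITION. A sequence $\{\delta_n\}$ is *asymptotically minimax at $M$* if $R(\delta_n,M)/R_n(M)\to1$. It is *sharply adaptive* over two radii if it is asymptotically minimax at both.

The conflict between two radii $0<M_1<M_2$ is measured by

$$S_n(\varepsilon)=\inf\big\{R(\delta,M_2):\ R(\delta,M_1)\le(1+\varepsilon)R_n(M_1)\big\}.\tag{1.3}$$

Theorem 1 of Section 2 shows that, however close $M_2$ is to $M_1$,

$$S_n(\varepsilon)\asymp\Big(\frac{\log(1/\varepsilon)}{n}\Big)^{2/3}\qquad\text{uniformly for }\frac1n\le\varepsilon\le\frac12\text{ and large }n.\tag{1.4}$$

Thus sharp adaptation fails for every ratio $M_2/M_1>1$. The failure is by an unbounded factor: if $\{\delta_n\}$ is asymptotically minimax at $M_1$, then $n^{2/3}R(\delta_n,M_2)\to\infty$. Theorem 2 returns to the linear benchmark and proves Low's conclusion whenever $M_2/M_1\ge2$.

These results can be contrasted with the logarithmic cost of adapting to classes with *different* rates. For that cost see Lepski (1990), Efromovich and Low (1994), Brown and Low (1996), Lepski and Spokoiny (1997) and, recently, Shihab and Habib (2026). The closest general result is that of Cai and Low (2005). In the white noise model they find the order of the analogue of (1.3) for two convex classes, when the constraint is a fixed and sufficiently large multiple of the minimax risk. For two fixed radii that order is $n^{-2/3}$, so no loss appears. The loss in (1.4) emerges as the constraint approaches the exact minimax risk. The proof does not require the value of that risk.

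The lower bound rests on the fact that a posterior mean is a logarithmic gradient, or a ratio, of marginal likelihoods [Robbins (1956), Brown (1971)]. We integrate this gradient around a closed loop of functions of radius slightly larger than $M_1$. The integral must vanish, and this forces a large error somewhere on the loop. The loop is modelled on the play operator of hysteresis theory [Krasnosel'skii and Pokrovskii (1989)]. The error is then carried back to the smaller class by the change of measure of Brown and Low (1996). The upper bound uses limited translation in the manner of Efron and Morris (1971).

## 2. Main theorems.

The first theorem holds in a wider setting. Let the observations lie in $Q=[-\frac12,\frac12]^d$, and let $[g]$ denote either one of the seminorms

$$\sup_{x\ne0}\frac{|g(x)-g(0)|}{|x|^\beta}\quad(\beta>0),\qquad\qquad\sup_{x\ne x'}\frac{|g(x)-g(x')|}{|x-x'|^\beta}\quad(0<\beta\le1).\tag{2.1}$$

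Let $\mathcal F(M)$ be the set of densities on $Q$ with $f(0)\le\alpha$ and $[f]\le M$. Define $R$, $R_n$ and $S_n$ by (1.2) and (1.3), with $\mathcal F(M)$ in place of $SY(\alpha,M)$. The class (1.1) corresponds to the first seminorm with $d=\beta=1$.

THEOREM 1. *Let $\alpha\ge1$ and $0<M_1<M_2$. There are positive constants $c$, $C$ and $n_0$, depending only on $d,\beta,\alpha,M_1,M_2$, such that for $n\ge n_0$ and $1/n\le\varepsilon\le1/2$,*

$$c\Big(\frac{\log(1/\varepsilon)}n\Big)^{2\beta/(2\beta+d)}\le S_n(\varepsilon)\le C\Big(\frac{\log(1/\varepsilon)}n\Big)^{2\beta/(2\beta+d)}.\tag{2.2}$$

*Consequently, if $\{\delta_n\}$ is asymptotically minimax at $M_1$, then $R(\delta_n,M_2)/R_n(M_2)\to\infty$. Moreover*

$$\liminf_{n\to\infty}\ \inf_\delta\ \max_{i=1,2}\frac{R(\delta,M_i)}{R_n(M_i)}>1.\tag{2.3}$$

THEOREM 2. *Let $d=1$, $M_1>0$ and $M_2/M_1\ge2$. Then*

$$\liminf_{n\to\infty}\ n^{2/3}\inf_\delta\ \sup_{M_1\le M\le M_2}\ \sup_{f\in W(1,M)}M^{-2/3}E_f\big(\delta-f(0)\big)^2\ge0.7>3^{-1/3}.\tag{2.4}$$

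We begin with notation and two lemmas for Theorem 1. The letters $c$ and $C$ denote positive constants that depend only on $d,\beta,\alpha,M_1,M_2$ and may change from line to line. The thresholds implicit in "$n$ large" and "$a$ small" depend only on the same quantities. Truncating an estimator to $[0,\alpha]$ does not increase its risk, and neither does averaging over auxiliary randomization.

Put $w(x)=|x|^\beta$ and $q=2+d/\beta>2$, so that the exponent in (2.2) is $2/q$. Both seminorms vanish on constants and satisfy

$$[w]\le1,\qquad|g(x)-g(0)|\le[g]\,w(x),\qquad[\max(g,h)],\ [\min(g,h)]\le\max([g],[h]).\tag{2.5}$$

For small $u>0$ the ball $\{w\le u\}$ lies in $Q$ and has volume $vu^{q-2}$, where $v$ is the volume of the unit ball. The kernel estimator

$$K_u=\frac{\#\{i:w(X_i)\le u\}}{nvu^{q-2}}$$

satisfies, for $f\in\mathcal F(M)$,

$$|E_fK_u-f(0)|\le Mu,\qquad\operatorname{Var}_fK_u\le\frac{f(0)+Mu}{nvu^{q-2}}.\tag{2.6}$$

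For fixed $A>0$ and large $n$, the choice $u=(A/n)^{1/q}$ therefore gives

$$E_f\big(K_u-f(0)\big)^2\le(M^2+2/v)(A/n)^{2/q}\qquad\text{if }f\in\mathcal F(M),\ f(0)\le A.\tag{2.7}$$

This yields the upper half of the standard bounds

$$cn^{-2/q}\le R_n(M_1)\le R_n(M_2)\le Cn^{-2/q}.\tag{2.8}$$

For the lower half, let $f_1$ be the density proportional to $1-(n^{-1/q}-M_1w/2)_+$. It belongs to $\mathcal F(M_1)$ for large $n$. Also $1-f_1(0)\sim n^{-1/q}$ and $\int(f_1-1)^2=O(1/n)$, so Le Cam's two-point bound applies to $f_1$ and the uniform density.

By (2.8) we can fix $\alpha_0\in(0,1)$ such that, for large $n$,

$$(M_1^2+2/v)(3\alpha_0/n)^{2/q}\le\tfrac12R_n(M_1).\tag{2.9}$$

Let

$$\mathcal F_0=\{f\in\mathcal F(M_1):f(0)\ge\alpha_0\},\qquad\eta=n^{-1/3},\qquad\nu=n(1+\eta).$$

The set $\mathcal F_0$ is convex and contains the uniform density. For a bounded function $y\ge0$ on $Q$, not necessarily a density, let $\mathbb E_y$ denote expectation for a Poisson process $N$ with intensity $\nu y$. Let $\rho_n$ be the minimax risk for estimating $f(0)$ from $N$ when $y=f\in\mathcal F_0$.

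LEMMA 1. *For large $n$, $\rho_n\ge R_n(M_1)-C\eta n^{-2/q}$.*

PROOF. Let $T$ be an estimator based on $N$ with maximum risk $r$ over $\mathcal F_0$. We use it to construct an estimator based on $X_1,\dots,X_n$. Put $k=\lfloor n\eta/2\rfloor$ and $\lambda=2\eta/(1+\eta)$.

Suppose for the moment that the sample is infinite. Let $J$ be an independent Poisson variable with mean $n(1-\eta)$, and add to $X_1,\dots,X_J$ an independent Poisson process on $Q$ of constant intensity $2n\eta$. The result is a Poisson process with intensity $\nu((1-\lambda)f+\lambda)$. Apply $T$ to it, and let $T_1$ be $(T-\lambda)/(1-\lambda)$ truncated to $[0,\alpha]$. If $f\in\mathcal F_0$, then $(1-\lambda)f+\lambda\in\mathcal F_0$, so $T_1$ has risk at most $r/(1-\lambda)^2$. Now redefine $T_1=0$ when $J>n-k$. Then $T_1$ uses only $X_1,\dots,X_{n-k}$, and its risk has increased by at most $\alpha^2P(J>n-k)\le\alpha^2\exp(-cn^{1/3})$.

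Let $T_2$ be the estimator in (2.7) with $A=3\alpha_0$, computed from $X_1,\dots,X_{n-k}$ and truncated to $[0,\alpha]$. By (2.9), for large $n$ its risk is at most $\frac23R_n(M_1)$ whenever $f\in\mathcal F(M_1)$ and $f(0)\le3\alpha_0$.

From the last $k$ observations compute $K_u$, with a fixed small $u\le\alpha_0/(2M_1)$. Use $T_1$ if this estimate is at least $2\alpha_0$, and use $T_2$ otherwise. The choice is independent of $(T_1,T_2)$. By Hoeffding's inequality, the probability of choosing $T_1$ when $f(0)<\alpha_0$, or $T_2$ when $f(0)>3\alpha_0$, is at most $e^{-ck}$. Hence

$$R_n(M_1)\le\max\Big\{\frac r{(1-\lambda)^2},\ \frac23R_n(M_1)\Big\}+C\exp(-cn^{1/3}).$$

By (2.8) the first term must attain the maximum when $n$ is large. Since $(1-\lambda)^2\ge1-4\eta$, the lemma follows from (2.8). □

The next lemma is the main step. It says that a Bayes estimator for radius $M_1$ makes large errors at radius $M_2$, near every point of the support of the prior.

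LEMMA 2. *There are positive constants $a_0$, $\kappa$ and $C_1$, depending only on $d,\beta,\alpha,M_1,M_2$, with the following property. Let $\pi$ be a finitely supported prior on $\mathcal F_0$, and let $T=T(N)$ be the posterior mean of the value at $0$. If $\pi(f)>0$ and $0<a\le a_0$, there is a function $y$ with $0\le y\le f$ such that, with $z=\int y$,*

$$1-C_1a^{q-1}\le z\le1,\qquad y/z\in\mathcal F(M_2),\qquad\int_{\{f>0\}}\frac{(y-f)^2}f\le C_1a^q,\tag{2.10}$$

*and*

$$\mathbb E_y|T-y(0)|\ge\kappa a.\tag{2.11}$$

PROOF. Put $M=(M_1+M_2)/2$, and $t_s=f(0)-2a+s$ for $0\le s\le a$. Define

$$g=\min(f,\ t_0+Mw),\qquad U_s=\max(g,\ t_s-Mw),\qquad D_s=\min(U_a,\ t_s+Mw).$$

Note that $f\ge t_a-Mw$ everywhere. On the ball $B=\{2Mw<a\}$ we have $t_0+Mw<t_a-Mw\le f$, so that $g=t_0+Mw$. Off $B$ we have $t_s-Mw\le g\le t_s+Mw$ for every $s$. It follows that

$$U_s=g+(s-2Mw)_+,\qquad D_s=g+\min\{s,(a-2Mw)_+\}.\tag{2.12}$$

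Thus $(U_s)$ and $(D_s)$ are two increasing paths with the same endpoints, $g$ and $g+(a-2Mw)_+$. Together they form the loop.

Let $y$ be $U_s$ or $D_s$, with $a$ small. Then $0\le g\le y\le f$ and $y(0)=t_s\le\alpha-a$. By (2.5), $[y]\le M$ and

$$0\le f-y\le f-g\le\big(2a-(M-M_1)w\big)_+.$$

Where the last function is positive, $f\ge\alpha_0/2$. Integration gives the first and third assertions of (2.10). Since $q-1>1$, for small $a$ we also have $(\alpha-a)/z\le\alpha$ and $M/z\le M_2$, which gives the second. It remains to find a point of the loop that satisfies (2.11).

Every $h$ in the support of $\pi$ integrates to $1$. The marginal likelihood of $N$ relative to the constant intensity $\nu$ is therefore

$$m(N)=\sum_h\pi(h)\prod_{x\in N}h(x).$$

For $0\le y\le f$, the variable $\log m(N)$ is finite almost surely and $\mathbb E_y$-integrable. Indeed,

$$\log\pi(f)+\sum_{x\in N}\log f(x)\le\log m(N)\le C\,\#N,$$

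and $\int y|\log f|\le\int f|\log f|<\infty$. The posterior mean of the density at $x$ is

$$p(x)=\frac{m(N\cup\{x\})}{m(N)},\tag{2.13}$$

where $N\cup\{x\}$ denotes $N$ with a point added at $x$. Since $\mathcal F_0$ is convex, $p\in\mathcal F_0$. Also $p(0)=T$, so

$$|p(x)-T|\le M_1w(x).\tag{2.14}$$

For small $a$, the ball $B$ lies in $Q$, and on $B$ the functions $p$, $U_s$ and $D_s$ all take values in $[\alpha_0/2,2\alpha]$.

On the loop define

$$\Phi(y)=\nu^{-1}\mathbb E_y\log m(N)-\int_B(y\log y-y).$$

By (2.12), each of the two paths has the form $y_s=g+\int_0^s1_{A_r}\,dr$, where

$$A_s=\{2Mw<s\}\ \text{ for }(U_s),\qquad A_s=\{2Mw<a-s\}\ \text{ for }(D_s).$$

Start with a Poisson process of intensity $\nu g$, and add independent Poisson points at rate $\nu1_{A_s}(x)\,dx\,ds$. At time $s$ the process has intensity $\nu y_s$. By (2.13), adding a point at $x\in B$ changes $\log m$ by the bounded amount $\log p(x)$. The compensation formula for Poisson processes gives

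$$\mathbb E_{y_a}\log m(N)-\mathbb E_g\log m(N)=\nu\int_0^a\!\!\int_{A_s}\mathbb E_{y_s}\log p(x)\,dx\,ds.$$

Hence, for each of the two paths,

$$\Phi(U_a)-\Phi(g)=\int_0^a\!\!\int_{A_s}\mathbb E_{y_s}\log\frac{p(x)}{y_s(x)}\,dx\,ds.\tag{2.15}$$

On the first path $U_s=t_s-Mw$ on $A_s$, and there (2.14) gives

$$p-U_s\ge(M-M_1)w-|T-t_s|.$$

On the second path $D_s=t_s+Mw$ on $A_s$, and there $D_s-p$ has the same lower bound. Apply the mean value theorem to the logarithm on $[\alpha_0/2,2\alpha]$. On the respective sets $A_s$, both $\log(p/U_s)$ and $\log(D_s/p)$ are at least

$$\frac{(M-M_1)w}{2\alpha}-\frac2{\alpha_0}|T-t_s|.\tag{2.16}$$

Let $\Delta$ be the supremum of $\mathbb E_y|T-y(0)|$ over the loop, and put

$$I_j=\int_0^a\!\!\int_{\{2Mw<s\}}w^j\,dx\,ds\quad(j=0,1),\qquad G=\frac{(M-M_1)I_1}{2\alpha}-\frac{2\Delta I_0}{\alpha_0}.$$

Insert (2.16) in (2.15). The first path gives $\Phi(U_a)-\Phi(g)\ge G$. The second, after the substitution $s\mapsto a-s$, gives $\Phi(U_a)-\Phi(g)\le-G$. Therefore $G\le0$. Direct integration gives $I_1/I_0=(q-2)a/(2Mq)$, and so

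$$\Delta\ge\frac{\alpha_0(M-M_1)(q-2)}{8\alpha Mq}\,a.$$

Taking $\kappa$ to be half the coefficient of $a$ proves (2.11). □

PROOF OF THEOREM 1. Write $L=\log(1/\varepsilon)$, so that $\log2\le L\le\log n$.

*Lower bound.* Let $\delta$ take values in $[0,\alpha]$ and satisfy $R(\delta,M_1)\le(1+\varepsilon)R_n(M_1)$. Let $L_0\ge8C_1$ be a constant to be chosen below. For $L\le L_0$ the required bound follows from (2.8). Assume that $L>L_0$, and set

$$a=\Big(\frac L{8C_1n}\Big)^{1/q}.$$

Then $n^{-1/q}\le a\le C(\log n/n)^{1/q}$. Since $q>2$, it follows that $a^{q-1}=o(a)$ and $a^{q-1}=o(\eta)$, uniformly in $\varepsilon$. It suffices to obtain a contradiction from the assumption

$$R(\delta,M_2)\le(\kappa a/4)^2.\tag{2.17}$$

Let $\delta^*(N)$ be the average of $\delta$ over all ordered $n$-tuples of distinct points of $N$, with $\delta^*=0$ if $\#N<n$. Suppose that $z=\int y\ge1-\eta/4$ and $y/z\in\mathcal F(M_i)$. Under $\mathbb E_y$ the count $\#N$ has mean at least $n(1+\eta/2)$. Given the count, the points are independent with density $y/z$. Jensen's inequality and the Poisson tail bound give

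$$\mathbb E_y\big(\delta^*-y(0)/z\big)^2\le R(\delta,M_i)+\alpha^2\exp(-cn^{1/3}).\tag{2.18}$$

Let $\pi$ be any finitely supported prior on $\mathcal F_0$, with Bayes estimator $T$ and Bayes risk $r(\pi)$ in the Poisson model. Fix $f$ with $\pi(f)>0$, and take $y$ from Lemma 2. By (2.10), (2.17) and (2.18), for large $n$,

$$\mathbb E_y|\delta^*-y(0)|\le\frac{\kappa a}4+\alpha\exp(-cn^{1/3})+\alpha C_1a^{q-1}\le\frac{\kappa a}2.$$

Together with (2.11) this shows that $\mathbb E_y|\delta^*-T|\ge\kappa a/2$.

Under $\mathbb E_f$, the likelihood ratio of intensity $\nu y$ to intensity $\nu f$ has second moment

$$\exp\Big(\nu\int_{\{f>0\}}\frac{(y-f)^2}f\Big)\le\exp(2nC_1a^q)=\varepsilon^{-1/4}.$$

The Cauchy–Schwarz inequality now yields

$$\mathbb E_f(\delta^*-T)^2\ge\tfrac14\kappa^2a^2\varepsilon^{1/4}\ge\tfrac14\kappa^2n^{-2/q}\varepsilon^{1/4}.\tag{2.19}$$

This holds for every $f$ in the support of $\pi$. Since $T$ is the posterior mean,

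$$\sum_f\pi(f)\,\mathbb E_f\big(\delta^*-f(0)\big)^2=r(\pi)+\sum_f\pi(f)\,\mathbb E_f(\delta^*-T)^2.$$

Bound the left side by (2.18), with $y=f$ and $i=1$, and the right side by (2.19). We obtain

$$(1+\varepsilon)R_n(M_1)+\alpha^2\exp(-cn^{1/3})\ge r(\pi)+\tfrac14\kappa^2n^{-2/q}\varepsilon^{1/4}.\tag{2.20}$$

Next we show that $\sup_\pi r(\pi)=\rho_n$, where the supremum is over finitely supported priors. We use the minimax theorem of Sion (1958) for a function on a product of two convex sets, the first of them compact. It allows infimum and supremum to be interchanged if the function is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second.

Here the estimators with values in $[0,\alpha]$ form a weakly compact convex subset of $L^2$ of the Poisson law with constant intensity $\nu$. Each $f\in\mathcal F_0$ has a square integrable likelihood ratio with respect to that law. The average risk is thus convex and norm continuous in the estimator, and hence weakly lower semicontinuous. It is affine in $\pi$ and continuous in total variation. So the theorem applies.

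Take the supremum over $\pi$ in (2.20), and apply Lemma 1 and (2.8). Since $\eta=n^{-1/3}\le\varepsilon^{1/3}$, this gives

$$\tfrac14\kappa^2\varepsilon^{1/4}\le C(\varepsilon+\eta)\le2C\varepsilon^{1/3},$$

where $C$ does not depend on $L_0$. As $\varepsilon<e^{-L_0}$, this is false when $L_0$ is chosen large enough. The lower bound in (2.2) follows.

*Upper bound.* Choose $\delta_0$ with $R(\delta_0,M_1)\le(1+\varepsilon/2)R_n(M_1)$. For a constant $\Gamma\ge2$ to be chosen below, put

$$b=(\Gamma L/n)^{1/q},\qquad u=b/(2M_1).$$

Then $nb^q\ge1$, and $b\to0$ uniformly in $\varepsilon$. Let $\delta$ be the point of $[K_u-b,K_u+b]$ nearest to $\delta_0$. The error $|\delta-f(0)|$ is at most the larger of $|\delta_0-f(0)|$ and the distance from $f(0)$ to this interval. For $f\in\mathcal F(M_1)$, with $Z=K_u-E_fK_u$, (2.6) therefore gives

$$\big(\delta-f(0)\big)^2\le\big(\delta_0-f(0)\big)^2+\big(|Z|-b/2\big)_+^2.$$

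By Bernstein's inequality, for $b\le1$ and $t\ge b/2$,

$$P_f(|Z|>t)\le2\exp\Big(-\frac{nvu^{q-2}t^2}{4\alpha+t}\Big)\le2\exp(-cnb^{q-1}t).$$

Integrating this bound, we find

$$E_f\big(|Z|-b/2\big)_+^2\le Cb^2(nb^q)^{-2}\exp(-cnb^q/2)\le Cn^{-2/q}\varepsilon^{c\Gamma/2},$$

with $c$ and $C$ independent of $\Gamma$. By (2.8) and $\varepsilon\le\frac12$, we can fix $\Gamma$ so that the right side is at most $\varepsilon R_n(M_1)/2$. Then $\delta$ satisfies the constraint in (1.3). Since $|\delta-f(0)|\le b+|K_u-f(0)|$, (2.6) and $nb^q\ge1$ give $R(\delta,M_2)\le Cb^2$. This proves (2.2).

*Consequences.* Fix $\varepsilon\in(0,\frac12]$. By (2.2) and (2.8), for all sufficiently large $n$,

$$\frac{R(\delta,M_1)}{R_n(M_1)}\le1+\varepsilon\quad\text{implies}\quad\frac{R(\delta,M_2)}{R_n(M_2)}\ge c\big(\log(1/\varepsilon)\big)^{2/q}.$$

Letting $\varepsilon\downarrow0$ proves the assertion about asymptotically minimax sequences. Choosing one $\varepsilon$ for which the last bound exceeds $2$ proves (2.3). □

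PROOF OF THEOREM 2. We use a prior on four densities, two of radius $M_1$ and two of radius $2M_1$. Let $\psi_0=0$ and

$$\psi_{\pm1}(t)=\pm(1-|t|)_+,\qquad\psi_{\pm2}(t)=\pm(2.6-2|t|)_+,\qquad\pi_{\pm1}=0.4,\qquad\pi_{\pm2}=0.1.$$

Put $\theta_i=\psi_i(0)$, $a=(M_1/n)^{1/3}$ and $h=a/M_1$, so that $na^2h=1$. For $|i|\le2$ define

$$f_i(x)=1-3a+a\psi_i(x/h)+16\Big(3a-ah\int\psi_i\Big)\big(|x|-\tfrac14\big)_+.$$

For large $n$ these are positive densities with $f_i(0)=1-3a+a\theta_i\le1$. For $i\ne0$, the density $f_i$ has Lipschitz constant $|i|M_1$, and $(f_i(x)-f_i(0))/|x|=-iM_1$ near $0$. Thus $f_i\in W(1,|i|M_1)$.

From now on all indices range over $\{\pm1,\pm2\}$. Let $\Lambda_{n,i}$ be the likelihood ratio of the sample under $f_i$ to that under $f_0$. The Bayes risk for the weights $\pi_i$ is the expected posterior variance of $f(0)$. It equals $a^2b_n$, where

$$b_n=\sum_{i<j}\pi_i\pi_j(\theta_i-\theta_j)^2\,E_{f_0}\frac{\Lambda_{n,i}\Lambda_{n,j}}{\sum_k\pi_k\Lambda_{n,k}}.$$

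An estimator with risk at most $V(|i|M_1/n)^{2/3}$ at each $f_i$ has average risk at most $Va^2(0.8+0.2\cdot2^{2/3})$. The left side of (2.4) is therefore at least

$$\frac{\liminf b_n}{0.8+0.2\cdot2^{2/3}}\ge\frac{\liminf b_n}{1.1175}.\tag{2.21}$$

The functions $u_i=f_i/f_0-1$ tend to $0$ uniformly, have mean $0$ under $f_0$, and satisfy $n\int u_iu_jf_0\to\int\psi_i\psi_j$. Here

$$\int\psi_1^2=\frac23,\qquad\int\psi_1\psi_2=\frac{29}{15},\qquad\int\psi_2^2=\frac{2197}{375}.$$

Expanding the logarithm and applying the central limit theorem, we see that under $f_0$ the $\Lambda_{n,i}$ converge jointly in law to

$$\Lambda_i=\exp\big(\mu_iZ+\zeta_iZ'-\tfrac12(\mu_i^2+\zeta_i^2)\big).$$

In this formula $Z$ and $Z'$ are independent standard normal variables, $(\mu_{-i},\zeta_{-i})=-(\mu_i,\zeta_i)$, and

$$\mu_1=\sqrt{\frac{4205}{6591}},\qquad\zeta_1=\sqrt{\frac{189}{6591}},\qquad\mu_2=\sqrt{\frac{2197}{375}},\qquad\zeta_2=0.$$

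By Fatou's lemma for convergence in law,

$$\liminf b_n\ge\sum_{i<j}\pi_i\pi_j(\theta_i-\theta_j)^2J_{ij},\qquad J_{ij}=E\frac{\Lambda_i\Lambda_j}{\sum_k\pi_k\Lambda_k}.\tag{2.22}$$

Let $\omega=\exp(-5Z^2/16)$. The Cauchy–Schwarz inequality and the identity

$$E\exp(sZ-\lambda Z^2/2)=(1+\lambda)^{-1/2}\exp\Big(\frac{s^2}{2(1+\lambda)}\Big),\qquad\lambda\ge0,$$

give

$$J_{ij}\ge\frac{(E\Lambda_i\Lambda_j\omega)^2}{\sum_k\pi_kE\Lambda_i\Lambda_j\Lambda_k\omega^2}=\frac{12}{13}\Big(\sum_k\pi_ke^{H_{ijk}}\Big)^{-1},\tag{2.23}$$

where

$$H_{ijk}=\tfrac29(\mu_i+\mu_j+\mu_k)^2-\tfrac8{13}(\mu_i+\mu_j)^2+\tfrac12(\mu_i^2+\mu_j^2-\mu_k^2)+\zeta_k(\zeta_i+\zeta_j)-\zeta_i\zeta_j.$$

The table lists $H_{ijk}$ and the resulting sums, all rounded upward.

| $\{i,j\}$ | $k=1$ | $k=-1$ | $k=2$ | $k=-2$ | $\sum_k\pi_ke^{H_{ijk}}$ |
|---|---|---|---|---|---|
| $\{-1,1\}$ | $0.490$ | $0.490$ | $-0.960$ | $-0.960$ | $1.383$ |
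| $\{1,2\}$ | $0.169$ | $-2.174$ | $1.010$ | $-5.916$ | $0.794$ |
| $\{-1,2\}$ | $2.585$ | $1.491$ | $2.332$ | $-1.157$ | $8.144$ |

By symmetry, the pairs $\{-1,-2\}$ and $\{1,-2\}$ contribute the same amounts as $\{1,2\}$ and $\{-1,2\}$. Discarding the nonnegative term for $\{-2,2\}$, we obtain from (2.22) and (2.23) that

$$\liminf b_n\ge\frac{12}{13}\Big(\frac{0.64}{1.383}+\frac{0.2048}{0.794}+\frac{1.0368}{8.144}\Big)>0.7827.$$

Since $0.7827/1.1175>0.7$ and $3^{-1/3}<0.694$, the theorem follows from (2.21). □

REMARK 1. Theorem 1 also holds for the second order classes of Sacks and Ylvisaker. For $1<\beta\le2$, let $\mathcal F'(M)$ consist of the densities with $f(0)\le\alpha$ and $|f(x)-f(0)-\ell\cdot x|\le M|x|^\beta$ for some vector $\ell$. Take the first seminorm in (2.1). Then $\mathcal F(M)\subset\mathcal F'(M)$, and the even part of each member of $\mathcal F'(M)$ lies in $\mathcal F(M)$. If the observations are multiplied by independent random signs before $\delta$ is applied, the resulting maximum risk over $\mathcal F'(M)$ is at most $R(\delta,M)$ for every $M$. Hence $R_n$ and $S_n$ are the same for the two families.

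REMARK 2. For $0\le\varepsilon<1/n$, monotonicity and (2.2) give $S_n(\varepsilon)\ge c(\log n/n)^{2\beta/(2\beta+d)}$. In particular, an exactly minimax estimator at $M_1$ loses at least a power of $\log n$ at $M_2$. We have not determined the order of $S_n(\varepsilon)$ in this range. Nor do we claim that $2$ is the smallest ratio for which Low's conclusion holds.
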